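# Persistence and breakdown of the Simplex ETF in ideal top-k feature design with many classes and small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papyan, Han and Donoho showed that the Simplex Equiangular Tight Frame (ETF) seen in Neural Collapse maximizes the top-1 error exponent of $C$ class means in vanishing Gaussian noise. We study the same design problem for top-$k$ error. Under a bound on the average squared norm, we find the optimal exponent and all optimal designs for every $k$, provided $C-k$ exceeds an absolute constant. In this range the Simplex ETF is the unique optimum exactly when $C>k^2+1$. For $C\le k^2$, an explicit number of means move to the origin and the rest form a smaller Simplex ETF. Under a bound on each norm, the Simplex ETF remains the unique optimum whenever $C\ge K(k+1)$, for an absolute constant $K$. There it also uniquely minimizes the error probability itself, once the noise variance is at most $1/(A_k\log C)$, where $A_k$ depends only on $k$.

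**Significance.** Neural Collapse is often explained by saying that training finds the best code for the labels. In the Gaussian model behind this explanation, the best code depends on how predictions are scored and on how feature size is limited. We locate a sharp boundary at which the full symmetry of Neural Collapse stops being optimal, and we identify the geometry that replaces it.

## 1. Introduction

Late in training, the last-layer class means of a deep classifier approach a regular simplex [1]. To interpret this, the authors of [1] consider a designer who places the means freely in a ball and wants to minimize classification error under small Gaussian noise. Their Theorem 5 shows that this designer also chooses the simplex.

That theorem concerns one score, top-1 error, whose exponent depends only on the closest pair of means. Classifiers with many classes are also scored by top-$k$ error. Its exponent depends on the smallest ball containing $k+1$ means. Averaging pairwise distances no longer settles the problem, because it bounds the radius of such a ball in the wrong direction.

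We establish three facts about the top-$k$ designer.

- **(TK1) Breakdown under an average budget.** Suppose $C-k$ exceeds an absolute constant. Every design with optimal exponent is a Simplex ETF on some of the classes, with the others at the origin. All classes belong to the simplex if $C>k^2+1$. Some do not if $C\le k^2$.
- **(TK2) Persistence under a peak budget.** If each mean lies in the unit ball, the full Simplex ETF uniquely maximizes the exponent for $k+1$ up to a small constant fraction of $C$.
- **(TK3) Exactness at positive noise.** Where (TK1) or (TK2) makes the full simplex the unique optimum, it minimizes the actual error probability at small noise. Under the peak budget, $\sigma^{-2}\ge A_k\log C$ suffices.

**Definition 1.** A *Simplex ETF on $m$ points* consists of $m$ nonzero vectors of equal norm whose pairwise cosines are $-1/(m-1)$. It is a *unit* Simplex ETF if the norms equal one.

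If the squared norms equal $t$, the smallest ball containing $\ell$ of these vectors has squared radius
$$
t\cdot\frac{(\ell-1)m}{\ell(m-1)}. \tag{1}
$$

## 2. Setting and methodology

### A. Model assumptions

A codebook is a matrix $M=[\mu_1,\dots,\mu_C]$ with columns in $\mathbb R^C$. We observe $h=\mu_\gamma+\sigma z$, where $\gamma$ is uniform on $\{1,\dots,C\}$ and $z$ is an independent standard Gaussian vector. We consider two constraints:

- the *average budget* $\operatorname{Ave}_c\|\mu_c\|^2\le1$, which controls the quantity penalized by weight decay on the features;
- the *peak budget* $\max_c\|\mu_c\|\le1$, used in [1].

### B. Top-k error

For $1\le k<C$, a decoder outputs $k$ classes and errs if $\gamma$ is not among them. Let $P_k(M,\sigma)$ be the least possible error probability. It is attained by listing the $k$ nearest means, that is, by ranking the linear scores $\langle\mu_c,h\rangle-\|\mu_c\|^2/2$. It depends only on the pairwise distances between means, and not on the ambient dimension.

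### C. Large deviations

Let $r_k(M)$ be the least radius of a closed ball containing $k+1$ means, counted with multiplicity.

**Lemma 1.** *Uniformly over bounded sets of codebooks,*
$$
\beta_k(M):=-\lim_{\sigma\to0}\sigma^2\log P_k(M,\sigma)=\tfrac12r_k(M)^2 .
$$

*Proof.* An error puts $k+1$ means within distance $\sigma\|z\|$ of $h$. Hence $P_k\le\Pr\{\sigma\|z\|\ge r_k\}$.

Conversely, let $h$ be within distance $\sigma$ of the center of an optimal ball. Any list omits a mean within distance $r_k+\sigma$ of $h$. Integrating over these $h$ gives $P_k\ge c_C\exp(-(r_k+\sigma)^2/2\sigma^2)$ with $c_C>0$. ∎

## 3. Results

**Theorem 1 (average budget).** *There is an absolute constant $n_0\ge2$ with the following property. Let $k\ge1$ and $n=C-k-1\ge n_0$, and put*
$$
\mathcal E_j=\frac{(n+j)(j+1)}{j},\qquad \mathcal E_\star=\min_{1\le j\le k}\mathcal E_j .
$$
*Under the average budget,*
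$$
\max_M\beta_k(M)=\frac{C}{2\mathcal E_\star}.
$$
*A codebook attains the maximum if and only if, for some $j\le k$ with $\mathcal E_j=\mathcal E_\star$, exactly $k-j$ means are zero and the other $n+j+1$ form a Simplex ETF with squared norms $C/(n+j+1)$.*

We have $\mathcal E_j-\mathcal E_{j-1}=1-n/(j(j-1))$. Within the range of Theorem 1, the full Simplex ETF is therefore

- the unique optimum if $C>k^2+1$;
- tied with a design having one zero mean if $C=k^2+1$;
- strictly suboptimal if $C\le k^2$.

**Theorem 2 (peak budget).** *There is an absolute constant $K\ge3$ such that, for $k\ge 1$ and $C\ge K(k+1)$, under the peak budget,*
$$
\max_M\beta_k(M)=\frac12\cdot\frac{k}{k+1}\cdot\frac{C}{C-1}.
$$
*The maximizers are exactly the unit Simplex ETFs on $C$ points.*

**Theorem 3 (positive noise).** *The unit Simplex ETFs on $C$ points are exactly the minimizers of $P_k(M,\sigma)$ in each of the following settings.*

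*(a) The peak budget, with $C\ge K(k+1)$ and $\sigma^{-2}\ge A_k\log C$, where $A_k$ depends only on $k$.*

*(b) The average budget, with $C-k-1\ge n_0$, $C>k^2+1$, and $\sigma$ below a positive threshold depending on $C$ and $k$.*

## 4. Discussion

A class placed at the origin uses no energy. In effect it occupies a permanent place on the list, while the other classes spread farther apart. Theorem 1 shows that this trade pays until about $\sqrt n$ places remain. When $k\sim C/2$, it asymptotically doubles the exponent of the full simplex.

Theorems 1 and 2 also apply to other label-symmetric scores. Consider a nonnegative loss with finitely many actions, whose zero sets $\{c:\mathrm{loss}(a,c)=0\}$ form a permutation-invariant family. If the largest zero set has size $k$, with $1\le k<C$, the Bayes risk lies between two constant multiples of $P_k$. Its exponent is therefore $\beta_k$.

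Neither range restriction can be removed.

- For $C=5$ and $k=2$, the regular pentagon has $r_2^2=\sin^2 72^\circ>5/6=C/\mathcal E_\star$.
- For $\lceil C/2\rceil\le k<C-1$, splitting the classes evenly between two antipodal unit vectors gives $r_k=1$, which beats the simplex. So the linear range in Theorem 2 has the best possible order.

We have not estimated the constants, and our proof makes them very large. We make no claim about a particular benchmark, such as $C=1000$ with $k=5$. The results concern the ideal designer and do not address training dynamics.

## 5. The top-k problem sharpens previous insights

### A. Papyan, Han and Donoho (2020)

Theorem 5 of [1] states that, under the peak budget, the optimal top-1 exponent is $C/(4(C-1))$, attained only by Simplex ETFs. Its geometric core is Rankin's simplex bound [2]. For large $C$, Theorem 2 extends this from pairs to subsets of size proportional to $C$.

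At $k=1$ the two budgets have the same optimum. For lists they differ: the simplex survives to $k\approx\sqrt C$ under one and to $k$ of order $C$ under the other.

### B. Alon, Bukh and Polyanskiy (2019)

Maximizing $r_k$ is the multiple packing problem [3, 5]. Fix $L=k+1$ and allow arbitrary dimension. As the number $C$ of unit vectors grows, the optimal radius tends to $\sqrt{1-1/L}$. Alon, Bukh and Polyanskiy [4] bounded the excess over this limit between $\Omega(C^{-1})$ and $O(C^{-2L/(L^2-L+2)})$.

Theorem 2 shows that the excess of the squared radius is exactly $(1-1/L)/(C-1)$, uniformly for $L\le C/K$.

## 6. Theoretical derivation of the optimal codebooks

### A. A sharp theorem on half-spaces

Theorems 1 and 2 both follow from the next statement. Unequal thresholds are needed for its inductive proof and for the average budget.

**Theorem 4.** *There is an absolute constant $K\ge3$ with the following property. Let $D\ge1$, $\ell\ge2$ and $m\ge KD\ell$. Let $x_1,\dots,x_m$ be unit vectors, and let $u_1,\dots,u_m\ge-D$ have average at most $1$. Then one of the following holds:*

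1. *All $u_j$ equal $1$, and the $x_j$ form a Simplex ETF.*
2. *Some $w$ with $\|w\|^2<\ell(m-1)/(m-\ell)$ satisfies $\langle w,x_j\rangle\ge u_j$ for at least $\ell$ indices $j$.*

*Proof.* See Supplementary Sections S1–S4. ∎

### B. From half-spaces to balls

For $2\le\ell<m$, put
$$
\delta^2=\frac{m-\ell}{m(\ell-1)}<1,\qquad t=1+\delta^2=\frac{\ell(m-1)}{m(\ell-1)},\qquad u(\mu)=1+\frac{\|\mu\|^2-t}{2t\delta^2}. \tag{2}
$$

**Lemma 2.** *Write $\mu=\|\mu\|x$ with $x$ a unit vector. Suppose $\|w\|^2<\ell(m-1)/(m-\ell)$, and set $v=\delta^2w/\sqrt t$. Then $\|v\|<\delta$, and $\langle w,x\rangle\ge u(\mu)$ implies $\|\mu-v\|<1$.*

*Proof.* The hypothesis says $\|w\|^2<t/\delta^2$, which gives the first claim. With $s=\|\mu\|/\sqrt t$,
$$
\|\mu-v\|^2<ts^2+\delta^2-2s\delta^2u(\mu)=1-(s-1)^2(s+1-\delta^2)\le1. \qquad\blacksquare
$$

### C. Proof of Theorem 2

Take $m=C$ and $\ell=k+1$, and multiply all means by $\sqrt t$. The thresholds $u_c=\max\{u(\mu_c),0\}$ then lie in $[0,1]$.

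By Theorem 4 with $D=1$ and Lemma 2, $r_k<1$ unless the means form a Simplex ETF with squared norms $t$. In that case $r_k=1$, by (1). Undo the scaling and apply Lemma 1. ∎

### D. Proof of Theorem 1

In the proposed design, any $k+1$ means include at least $j+1$ simplex vertices. So (1) gives $r_k^2\ge C/\mathcal E_j$.

For the converse, rescale and suppose that
$$
r_k(M)\ge1,\qquad \sum_c\|\mu_c\|^2\le\mathcal E_\star .
$$
It suffices to show that the second inequality is an equality and that $M$ has the asserted shape.

Order the means by decreasing norm and put $\mu_{C+1}=0$. No open unit ball contains $k+1$ means, so $\|\mu_{n+1}\|\ge1$.

*Separating the short means.* Put $\delta_\ell^2=n/((n+\ell)(\ell-1))$ for $\ell\ge2$, and $\delta_1=\delta_2$. Let $\ell\in\{1,\dots,k+1\}$ be least with $\|\mu_{n+\ell+1}\|\le1-\delta_\ell$. Set $m=n+\ell$.

Every open unit ball whose center has norm less than $\delta_\ell$ contains the last $k+1-\ell$ means. Therefore
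$$
\text{no such ball contains $\ell$ of }\mu_1,\dots,\mu_m. \tag{3}
$$

If $\ell=1$, then (3) forces the first $n+1$ norms to be at least $1+\delta_2\ge3/2$. This contradicts $\mathcal E_\star\le\mathcal E_1=2(n+1)$. So $\ell\ge2$, and minimality gives
$$
\|\mu_c\|>1-\delta_{\ell-1}\qquad(c\le m). \tag{4}
$$

*Bounding $\ell$.* We claim that $\ell\le8\sqrt n+5$. This is clear if $k\le\sqrt n+1$ or $\ell\le5$. Otherwise $j=\lceil\sqrt n\rceil$ is admissible and $\delta_{\ell-1}\le1/2$. Then
$$
n+1+\frac{\ell-1}{4}\le\sum_c\|\mu_c\|^2\le\mathcal E_\star\le n+2+2\sqrt n,
$$
which proves the claim. For large $n_0$ we thus have $\ell\le n$, so $\delta_\ell^2\ge1/(2\ell)$. Also $\delta_{\ell-1}^2\le3/\ell$.

*Applying Theorem 4.* Use (2) with these $m$ and $\ell$. Then $\delta=\delta_\ell$ and $mt=\mathcal E_{\ell-1}\ge\mathcal E_\star$. Hence the thresholds $u(\mu_c)$, $c\le m$, have average at most $1$. By (4),
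$$
u(\mu_c)\ge1-\frac{2\delta_{\ell-1}+\delta_\ell^2}{2\delta_\ell^2}\ge-4\sqrt\ell .
$$
With $D=4\sqrt\ell$ we have $KD\ell=O(n^{3/4})\le m$, once $n_0$ is large.

Lemma 2 and (3) exclude the second alternative of Theorem 4. So $\mu_1,\dots,\mu_m$ form a Simplex ETF whose squared norms sum to $\mathcal E_{\ell-1}$. The budget now forces $\mathcal E_{\ell-1}=\mathcal E_\star$ and $\mu_c=0$ for $c>m$. This is the asserted shape, with $j=\ell-1$. ∎

Theorem 3 is proved in Supplementary Section S5.

## 7. Related works

### A. Simplex conjectures

For $k=1$ and equal energies, Balakrishnan [6] studied simplex optimality at high signal-to-noise ratio. Mulgund [7, 8] recently proved it at every noise level. Equality cases were also obtained by Su, Yang, Xu and I [9], and Jin, Li, Tan and Wang [10] proved the stronger spherical cap conjecture. These proofs rely on convexity of the region where no score exceeds a threshold. The region where fewer than $k$ scores do so is generally not convex.

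Steiner [11] used zero codewords to beat the simplex under an average budget, for $k=1$ and *large* noise. Theorem 1 shows that, for long lists, zero codewords occur in the exact optimum at vanishing noise.

### B. Sources of the method

Fixing one score and rescaling the others is a classical recursion for the regular simplex, used in [6, 8]. We apply it to arbitrary configurations and control the resulting thresholds with a potential, in the spirit of pessimistic estimators [12]. Section S5 uses a Ramsey argument of a kind familiar in zero-rate coding [13], and a special case of Gottlieb's theorem on inclusion matrices [14], which we reprove.

### C. Other departures from the simplex

The simplex can also fail because the feature dimension is too small, as in [15]. Here the dimension is ample, and the symmetry breaking comes from the score and the budget alone.

## 8. Conclusion

For $C-k$ above an absolute constant, we have determined all average-budget codebooks with optimal top-$k$ exponent. They change shape at $C=k^2+1$. Under the peak budget, the Simplex ETF remains optimal for lists of length up to a constant fraction of $C$.

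We have not determined the smallest valid $n_0$ or $K$. We also leave open whether Theorem 3(a) holds at every noise level.

---

# Supplementary Material

Throughout, $\phi$ and $\bar\Phi$ are the standard normal density and upper tail. We use $\bar\Phi(1)>1/7$.

## S1. Setup

A *system* $\mathcal S$ of size $m$ consists of unit vectors $x_1,\dots,x_m$ and thresholds $u_j\in[-\infty,+\infty]$. Write $\rho_{ij}=\langle x_i,x_j\rangle$. For a function $f$, write $f(\mathcal S)=\operatorname{Ave}_jf(u_j)$. For $1\le\ell<m$, define
$$
\operatorname{cost}_\ell(\mathcal S)=\inf\{\|w\|^2:\langle w,x_j\rangle\ge u_j\text{ for at least $\ell$ indices}\},
$$
$$
Y_\ell(\mathcal S)=\frac{m-\ell}{\ell(m-1)}\operatorname{cost}_\ell(\mathcal S).
$$
The cost does not depend on the ambient space, which we take to be an infinite-dimensional Hilbert space. Raising a threshold cannot decrease it.

Restrict to $w=\xi x_i+w'$ with $w'\perp x_i$. Each constraint $j\ne i$ becomes a constraint on $w'$, with a unit normal and threshold
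$$
T_j(\xi)=\frac{u_j-\rho_{ij}\xi}{\sqrt{1-\rho_{ij}^2}}.
$$
If $|\rho_{ij}|=1$, choose any unit normal orthogonal to $x_i$. Set $T_j=-\infty$ when $u_j\le\rho_{ij}\xi$, and $T_j=+\infty$ otherwise.

For $\ell\ge2$ we use this restriction in two ways.

**Pivot.** Let $u_i$ be finite and put $\omega=(m-2)/m$. The system $\mathcal S^i$ omits $i$ and has thresholds $u_j^i=\sqrt\omega\,T_j(u_i)$. Since $\operatorname{cost}_\ell(\mathcal S)\le u_i^2+\omega^{-1}\operatorname{cost}_{\ell-1}(\mathcal S^i)$,
$$
Y_\ell(\mathcal S)\ge y\ \Longrightarrow\ Y_{\ell-1}(\mathcal S^i)\ge y+\kappa(y-u_i^2),\qquad \kappa=\frac{m-\ell}{m(\ell-1)}\in(0,1). \tag{5}
$$

**Free step.** The system $\mathcal S^{i,\xi}$ still has size $m$. Its thresholds are $T_j(\xi)$ for $j\ne i$ and $+\infty$ at $i$. The step costs $\xi^2$, and it satisfies constraint $i$ when $\xi\ge u_i$. So, if $Y=Y_\ell(\mathcal S)$ is finite,
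$$
Y_\ell(\mathcal S^{i,\xi})\ge Y-\frac{\xi^2}{\ell-1},\qquad
Y_{\ell-1}(\mathcal S^{i,\xi})\ge Y+\frac{Y-\xi^2}{\ell-1}\ \text{ if }\xi\ge u_i. \tag{6}
$$

**Lemma 3.** *If at least $14\ell$ thresholds are at most $4$, then $Y_\ell\le3000$.*

*Proof.* Choose $14\ell$ such indices, and let $g$ be standard Gaussian on the span of their normals. Let $N$ count the chosen indices with $\langle g,x_j\rangle\ge1$. Then $\mathbb E[N-\|g\|^2/14]>\ell$. Some $g$ therefore has $N>\ell$ and $\|g\|^2\le182\ell$. Take $w=4g$. ∎

## S2. The pivot inequality

Define
$$
F_\alpha(u)=\exp\!\big(-\alpha\max\{u,\tfrac12\}^2\big),\qquad F_\alpha^\circ=(F_\alpha-e^{-16\alpha})_+ .
$$
A suitably random pivot nearly preserves the average of either function. The error vanishes when the thresholds are equal, which is what makes the final bound exact.

**Lemma 4.** *There is an absolute $\alpha_0$, and for each $\alpha\ge\alpha_0$ a constant $A(\alpha)$, such that the following holds. Let $m\ge A(\alpha)$ and let all thresholds lie in $[1,4]\cup\{+\infty\}$. For $\theta\in[1,4]$ put*
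$$
a_j=F_\alpha(u_j),\qquad \bar a=\operatorname{Ave}_ja_j,\qquad V=\operatorname{Ave}_j\min\{(u_j-\theta)^2,1\}.
$$
*Then, for $f\in\{F_\alpha,F_\alpha^\circ\}$,*
$$
\frac1m\sum_{i:\,u_i<\infty}a_i\,f(\mathcal S^i)\ \ge\ \bar a\,f(\mathcal S)-\frac{A(\alpha)V}{m}.
$$
*If $V=0$, the inequality is strict unless the normals form a Simplex ETF.*

*Proof.* Fix distinct indices with finite thresholds $u=u_i$ and $v=u_j$. Regard $\rho=\rho_{ij}$ as a variable, and put $\rho_0=-1/(m-1)$. Define
$$
Q(\rho)=\frac{(u+v)^2}{2(1+\rho)}+\frac{(u-v)^2}{2(1-\rho)}=u^2+T_j(u)^2 .
$$
We have $-Q'(0)=2uv\in[2,32]$. So there is an absolute $\varepsilon\in(0,1/10]$ such that, on $[-\varepsilon,\varepsilon]$, $1\le-Q'\le40$ and $Q''$ is uniformly bounded. Take $m$ large enough that $\omega\ge0.9$ and $|\rho_0|\le\varepsilon/2$.

Set $b=-\omega Q'(\rho_0)\in[0.9,40]$. For large $\alpha$ we claim that
$$
\frac{a_iF_\alpha(u_j^i)+a_jF_\alpha(u_i^j)}{2a_ia_j}\ \ge\ 1+\alpha b(\rho-\rho_0), \tag{7}
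$$
strictly if $\rho\ne\rho_0$. There are three ranges.

*Range $\rho<-\varepsilon$.* The right side is negative.

*Range $\rho>\varepsilon$.* By symmetry assume $v\le u$. Then $u_j^i\le v\sqrt{1-\varepsilon}$. The left side is at least $e^{\alpha\varepsilon}/2$, which exceeds $1+80\alpha$.

*Range $|\rho|\le\varepsilon$.* Both new thresholds exceed $1/2$. So $a_iF_\alpha(u_j^i)=\exp(-\alpha\omega Q-2\alpha u^2/m)$, and likewise with $i,j$ exchanged. Direct substitution gives $\omega Q(\rho_0)\le(1-1/m)(u^2+v^2)$. By the arithmetic–geometric mean inequality, the left side of (7) is at least
$$
\exp\!\big(-\alpha\omega[Q(\rho)-Q(\rho_0)]\big).
$$
For large $\alpha$ this function is strictly convex on $[-\varepsilon,\varepsilon]$. Its tangent at $\rho_0$ is the right side of (7). This proves the claim.

We now multiply (7) by $a_ia_j$ and sum over ordered pairs. Note that
$$
b=\frac{2\omega}{(1+\rho_0)^2}\,uv+O\!\left(\frac{(u-v)^2}{m}\right).
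$$
The remainders contribute $O_\alpha(mV)$ in total. For the main term, put $c_j=a_ju_j$, with $c_j=0$ if $u_j=\infty$. Then
$$
\sum_{i\ne j}c_ic_j(\rho_{ij}-\rho_0)=\Big\|\sum_jc_jx_j\Big\|^2-\frac m{m-1}\sum_j(c_j-\bar c)^2\ge-O_\alpha(mV).
$$
The last step compares each $c_j$ with $\theta e^{-\alpha\theta^2}$.

For either choice of $f$ and finite $u_j$, we have $f(u_j^i)-f(u_j)\ge F_\alpha(u_j^i)-F_\alpha(u_j)$. Hence
$$
(m-1)\sum_{i:\,u_i<\infty}a_if(\mathcal S^i)\ge\sum_{i\ne j}a_if(u_j)-O_\alpha(mV).
$$
The sum on the right equals
$$
m(m-1)\bar af(\mathcal S)-\sum_j(a_j-\bar a)\big(f(u_j)-f(\mathcal S)\big).
$$
The last sum is $O_\alpha(mV)$ by Cauchy–Schwarz. Divide by $m(m-1)$. When $V=0$ all error terms vanish, and strictness follows from (7). ∎

## S3. A bounded number of half-spaces

**Lemma 5.** *For each $\ell\ge1$ and $\tau>0$ there is $m_0(\ell,\tau)$ such that, if $m\ge m_0$ and $Y_\ell(\mathcal S)\ge y>0$, then*
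$$
\operatorname{Ave}_j\exp\!\big(\tau[1-(u_j)_+^2/y]\big)\le1 .
$$

*Proof.* By Jensen's inequality, the conclusion for one $\tau$ implies it for all smaller $\tau$. We induct on $\ell$. The case $\ell=1$ follows from $Y_1=\min_j(u_j)_+^2$.

Let $\ell\ge2$. Rescale so that $y=9$, put $b=\tau/9$, and suppose the conclusion fails. Raise each threshold below $1$ to $1$, and each threshold above $4$ to $+\infty$. Call this map $u\mapsto\tilde u$.

For a sufficiently large $\alpha>\max\{b,\alpha_0\}$ and some $c>0$, both depending only on $b$,
$$
e^{\alpha(9-\tilde u^2)}-1\ \ge\ \frac\alpha b\big(e^{b(9-u_+^2)}-1\big)+c\min\{(\tilde u-3)^2,1\}. \tag{8}
$$
To check this, consider three ranges.

- On $[1,4]$, use that $e^{\alpha s}-1-(\alpha/b)(e^{bs}-1)$ is positive except for a zero of order exactly two at $s=0$.
- For $u<1$, the term $e^{8\alpha}$ dominates.
- For $u>4$, the first term on the right is at most $-(\alpha/b)(1-e^{-7b})$.

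From now on use the raised system, which still has $Y_\ell\ge9$. Put $W_j=e^{\alpha(9-u_j^2)}$, and define $V$ with $\theta=3$. Averaging (8) gives $\bar W>1+cV$.

For finite $u_i$, (5) gives $Y_{\ell-1}(\mathcal S^i)\ge y_i:=9+\kappa(9-u_i^2)\in[2,17]$. Apply the induction hypothesis with parameter $\alpha y_i\le17\alpha$. It yields $e^{9\alpha}F_\alpha(\mathcal S^i)\le W_i^{-\kappa}$. Lemma 4 and Jensen's inequality now give
$$
\bar W^2-O_\alpha(V/m)\le\operatorname{Ave}_iW_i^{1-\kappa}\le\bar W^{1-\kappa}\le\bar W .
$$
But $\bar W^2-\bar W>cV$. This is a contradiction for large $m$. ∎

## S4. A proportional number of half-spaces

### A. The potential

Fix a large absolute $\alpha\ge\alpha_0$. Given $D\ge1$, define $f=f_0+f_1$, where $f_r(u)=\int_u^\infty\eta_r(s)\phi(s)\,ds$ and:

- $\eta_0(s)=2\alpha se^{-\alpha s^2}/\phi(s)$ on $[\frac12,4]$. It is zero to the right of this interval and equals $\eta_0(\frac12)$ to the left.
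- $\eta_1(s)=1/\phi(s)$ on $[-3D,0]$. It is zero to the right of this interval and equals $\eta_1(-3D)$ to the left.

These functions have four properties.

**(P1)** We have $0\le f_0\le1$ and $0\le f_1(u)\le\min\{(-u)_+,4D\}$. The first bound holds for large $\alpha$. The second uses $\bar\Phi(3D)\le\phi(3D)$.

**(P2)** We have $f\ge F_\alpha^\circ$, with equality on $[\frac12,\infty]$.

**(P3)** For standard Gaussian $\xi$ and $r=0,1$, we have $\mathbb Ef_r(T_j(\xi))\ge f_r(u_j)$. Indeed, $\eta_r$ is nonincreasing, so $f_r$ is a convex function of $\bar\Phi$. Also $\mathbb E\bar\Phi(T_j(\xi))=\bar\Phi(u_j)$, so Jensen's inequality applies.

**(P4)** We have $f(u)>f(3)+f'(3)(u-3)$ for $u\ge-3D$, $u\ne3$. On $[\frac12,\infty)$ this follows from convexity, which is strict near $3$. On $[-3D,\frac12]$, use $f(u)\ge f(\frac12)+(-u)_+$. For large $\alpha$ we have $|f'(3)|\le1$ and $f(\frac12)>f(3)+3|f'(3)|$.

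Next define the strictly decreasing convex function
$$
G(y)=f(3)+\frac{\alpha e^{-9\alpha}}{\Lambda}\big(e^{\Lambda(9-y)}-1\big).
$$
Choose an absolute $\Lambda\ge\alpha$ so large that $G(8)\ge2$ and $G(\infty)\ge f(7/2)>0$. Since $\Lambda\ge\alpha$, we have $G(y)\ge e^{-\alpha y}-e^{-16\alpha}$. Therefore
$$
G(9)=f(3),\qquad G(y)\ge f(\min\{\sqrt y,7/2\})\quad(y\ge8). \tag{9}
$$
For $Y\ge0$ and every real $z$, Taylor's theorem gives
$$
G(z_+)\le G(Y)+G'(Y)(z-Y)+G''(0)(z-Y)^2. \tag{10}
$$
For negative $z$, this follows from the case $z=0$, because the right side decreases on $(-\infty,Y]$. The function $G$ does not depend on $D$.

### B. The main inequality

**Proposition 6.** *There is an absolute $K$ such that, for $\ell\ge1$, every system of size $m\ge KD\ell$ satisfies*
$$
\min\{f(\mathcal S),2\}\le G(Y_\ell(\mathcal S)).
$$

*Proof.* We will choose a large absolute $\ell_0$, and then $K$. In Cases 1, 3 and 4 below, the constants $c>0$ and all implied constants are independent of $D$, $\ell_0$ and $K$.

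Fix $D$. Among counterexamples, over all admissible $m$ and $\ell$, take one with the fewest thresholds different from $+\infty$. It has no finite threshold above $4$, since raising that threshold to $+\infty$ would give a smaller counterexample.

Write $Y=Y_\ell(\mathcal S)$. Since $G(Y)<2$, we have $Y>8$. In particular, fewer than $\ell$ thresholds are nonpositive. By (P1),
$$
f_1(\mathcal S)\le4/K,\qquad f(\mathcal S)\le2,\qquad f(u_i)/m\le5/(K\ell)\quad\text{for all }i.
$$
For large $K$ it follows that $f_0(\mathcal S)\ge G(\infty)-4/K\ge14/K$. So at least $14\ell$ thresholds are below $4$, and Lemma 3 gives $Y\le3000$.

Put $\theta=\min\{\sqrt Y,7/2\}$. By (9),
$$
f(\mathcal S)>G(Y)\ge f(\theta). \tag{11}
$$
We contradict (11) in four cases.

**Case 1: some $u_i\le-\sqrt{\operatorname{cost}_\ell(\mathcal S)}$.** Then $\ell\ge2$. Let $\mathcal S'$ be obtained by raising $u_i$ to $+\infty$.

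Every $w$ with $\|w\|^2<\operatorname{cost}_\ell(\mathcal S)$ satisfies constraint $i$. Hence $\operatorname{cost}_{\ell-1}(\mathcal S')\ge\operatorname{cost}_\ell(\mathcal S)$, and so $Y_{\ell-1}(\mathcal S')\ge Y+8/\ell$. By minimality,
$$
f(\mathcal S)-\frac5{K\ell}\le G(Y+8/\ell)\le G(Y)-\frac c\ell .
$$
For large $K$ this contradicts (11).

**Case 2: $\ell\le\ell_0$, and Case 1 does not apply.** All thresholds exceed $-R$, where $R=\sqrt{6000\ell_0}$. For a sufficiently large $B\ge\alpha$, depending only on $\ell_0$,
$$
f(u)-f(\theta)\le\frac\alpha Be^{-\alpha\theta^2}\big(e^{B(\theta^2-u_+^2)}-1\big)\qquad(u\ge-R).
$$
On $[\frac12,4]$ this is the inequality $(e^{\alpha s}-1)/\alpha\le(e^{Bs}-1)/B$. For $u>4$, use $f(\theta)\ge f(7/2)$. On $[-R,\frac12]$, use $f\le1+R$ and $\theta^2-u_+^2\ge7$.

Now average over the thresholds. For large $K$, Lemma 5 applies with $y=\theta^2$ and $\tau=B\theta^2\le13B$. It gives $f(\mathcal S)\le f(\theta)$, a contradiction.

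**Case 3: $\ell>\ell_0$ and some $u_i<1$.** Take a free step at $i$ with standard Gaussian $\xi$. Define
$$
Z(\xi)=\frac1m\sum_{j\ne i}f_0(T_j(\xi))+\frac1m\sum_{j\ne i,\ u_j<0}f_1(T_j(\xi)).
$$
The second sum has fewer than $\ell$ terms, so $Z\le\min\{f(\mathcal S^{i,\xi}),2\}$. By (P3), $\mathbb EZ\ge f(\mathcal S)-5/(K\ell)$.

By minimality and (6), $Z(\xi)\le G(z(\xi)_+)$, where
$$
z(\xi)=Y+\frac{Y\,\mathbf 1\{\xi\ge1\}-\xi^2}{\ell-1}.
$$
Since $8<Y\le3000$, we have $\mathbb E(z-Y)\ge1/(7\ell)$ and $\mathbb E(z-Y)^2=O(\ell^{-2})$. Thus (10) gives
$$
f(\mathcal S)\le G(Y)-\frac c\ell+O(\ell^{-2})+\frac5{K\ell}.
$$
For large $\ell_0$ and $K$ this contradicts (11).

**Case 4: $\ell>\ell_0$ and all thresholds lie in $[1,4]\cup\{+\infty\}$.** Use the notation of Lemma 4. Let $\mathbb E_a$ denote the average over $i$ with weights proportional to $a_i$. By (11) and (P2), $G(\infty)\le\bar a\le1$.

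Each $\mathcal S^i$ has size $m-1\ge KD(\ell-1)$. Also $F_\alpha^\circ(\mathcal S^i)\le\min\{f(\mathcal S^i),2\}$. Lemma 4, minimality, (5) and (10) therefore give
$$
f(\mathcal S)-O(V/m)\le G(Y)+\kappa|G'(Y)|\,\mathbb E_a(u_i^2-Y)+O(\kappa^2)\,\mathbb E_a(u_i^2-Y)^2. \tag{12}
$$

Put $s_j=u_j^2-\theta^2$, and interpret $a_js_j$ as $0$ when $u_j=\infty$. Then
$$
f(\theta)-f(u_j)-\alpha a_js_j\ge c\min\{(u_j-\theta)^2,1\}.
$$
Indeed, for finite $u_j$ the left side is $e^{-\alpha\theta^2}[1-(1+\alpha s_j)e^{-\alpha s_j}]$, with $s_j$ bounded. For $u_j=\infty$ it is $f(\theta)\ge f(7/2)$.

Averaging and using (11) gives $\mathbb E_as_i\le-cV$. With $d=Y-\theta^2\in[0,3000]$, we obtain
$$
\mathbb E_a(u_i^2-Y)\le-c(V+d),\qquad \mathbb E_a(u_i^2-Y)^2=O(V+d).
$$
So (12) becomes
$$
f(\mathcal S)\le G(Y)-(V+d)\big[c\kappa-O(\kappa^2)-O(1/m)\big].
$$
We have $1/(2\ell)\le\kappa\le1/(\ell-1)$ and $m\ge K\ell$. The bracket is therefore positive for large $\ell_0$ and $K$, contradicting (11). ∎

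### C. Proof of Theorem 4

Let $\mathcal S$ have normals $x_j$ and thresholds $3u_j$. The second alternative of the theorem is equivalent to $Y_\ell(\mathcal S)<9$.

Suppose some $u_j\ne1$. Then (P4) and $f'(3)<0$ give $f(\mathcal S)>f(3)=G(9)$. Since $G(9)<2$, Proposition 6 gives $Y_\ell(\mathcal S)<9$.

Suppose instead that all $u_j=1$ and the normals do not form a Simplex ETF. The strict case of Lemma 4 gives an $i$ with $F_\alpha^\circ(\mathcal S^i)>f(3)$. Proposition 6 gives $Y_{\ell-1}(\mathcal S^i)<9$. By (5), $Y_\ell(\mathcal S)<9$. ∎

## S5. Optimality at positive noise

### A. Reduction to Gaussian order statistics

Put $L=k+1$ and $\lambda^2=C/((C-1)\sigma^2)$. Define a symmetric matrix $\Delta$ with zero diagonal by
$$
\|\mu_i-\mu_j\|^2=\frac{2C}{C-1}(1-\Delta_{ij})\qquad(i\ne j).
$$
Under either budget,
$$
\sum_{i\ne j}\|\mu_i-\mu_j\|^2=2C\sum_c\|\mu_c\|^2-2\Big\|\sum_c\mu_c\Big\|^2\le2C^2 .
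$$
Hence the average off-diagonal entry $\bar\Delta$ is nonnegative. Also, $\Delta=0$ holds exactly for unit Simplex ETFs.

Suppose $I+\Delta$ is the Gram matrix of unit vectors $y_c$. This holds when $\Delta$ is small. It also holds when all means have norm one, since then $I+\Delta=((C-1)M^\top M+\mathbf 1\mathbf 1^\top)/C$.

The vectors $\sqrt{C/(C-1)}\,y_c$ have the same pairwise distances as the means. Expanding their Gaussian densities gives
$$
P_k(M,\sigma)=\frac{e^{-\lambda^2/2}}C\,\mathcal P(\Delta),\qquad \mathcal P(\Delta)=\mathbb E\sum_{j\ge L}e^{\lambda X_{(j)}} .
$$
Here $X\sim\mathcal N(0,I+\Delta)$, with order statistics $X_{(1)}\ge\dots\ge X_{(C)}$.

### B. Codebooks without a close pair

**Lemma 7.** *For each $k$ there are $\varepsilon,A>0$ with the following property. Let $C\ge k+3$ and $\lambda^2\ge A\log C$. If $I+\Delta$ is a correlation matrix with $\Delta\ne0$, $\bar\Delta\ge0$ and all $\Delta_{ij}\le\varepsilon$, then $\mathcal P(\Delta)>\mathcal P(0)$.*

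*Proof.* Constants in this proof depend only on $k$. For an $L$-set $S$, put $J_S=\mathbb E\exp(\lambda\min_{i\in S}X_i)$, and let $J_0$ be its value at $\Delta=0$.

The $j$th largest coordinate is the minimum of $\binom{j-1}{L-1}$ such sets. Therefore
$$
\mathcal P(\Delta)=\sum_{|S|=L}J_S-\mathcal R(\Delta),\qquad \mathcal R(\Delta)=\mathbb E\chi(X),
$$
where $\chi$ is symmetric and $0\le\chi(x)\le C^Le^{\lambda x_{(L+1)}}$.

Let $H(z)=\min\{z^2,|z|\}$ and $\mathcal H=\operatorname{Ave}_{i\ne j}H(\lambda^2\Delta_{ij})>0$.

*The main term.* Put $s_S=\sum_{i,j\in S}\Delta_{ij}$ and $z_S=\max_{i,j\in S}|\Delta_{ij}|$.

Let $\nu$ be the exchangeable probability measure on $\mathbb R^L$ with density proportional to $\exp(\lambda\min_ix_i-\|x\|^2/2)$. By Laplace's method, $x/\lambda\to\mathbf 1/L$ under $\nu$, with convergence of moments. In particular, $b:=\frac12\mathbb E_\nu x_1x_2\sim\lambda^2/(2L^2)$.

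Suppose $z_S\le1/(2L)$. Hadamard's inequality gives $\det(I+\Delta_S)\le1$. Together with Jensen's inequality, this yields
$$
\frac{J_S}{J_0}=\frac{\mathbb E_\nu\exp\!\big(\frac12x^\top[I-(I+\Delta_S)^{-1}]x\big)}{\sqrt{\det(I+\Delta_S)}}\ge\exp\!\big(bs_S-O(\lambda^2z_S^2)\big).
$$

Let $\varepsilon_1\le1/(2L)$, and take $\varepsilon\le\varepsilon_1/L^2$. We have $e^z\ge1+z+H(z)/3$, and $H$ is $2$-Lipschitz. So, for $z_S\le\varepsilon_1$,
$$
\frac{J_S}{J_0}\ge1+bs_S+\tfrac13H(bs_S)-O(\varepsilon_1+\lambda^{-2})\,H(\lambda^2z_S), \tag{13}
$$
with an implied constant independent of $\varepsilon_1$.

If $z_S>\varepsilon_1$, some entry is below $-\varepsilon_1$, and hence $s_S\le-\varepsilon_1$. For large $\lambda$ the right side of (13) is then negative. So (13) holds for every $S$.

On any set $U$ of $L+2$ indices, the sums $s_S$ with $S\subset U$ determine the entries. To see this, suppose all these sums vanish. Comparing $T\cup\{i\}$ with $T\cup\{j\}$ gives $\sum_{l\in T}(\Delta_{il}-\Delta_{jl})=0$ for every $(L-1)$-subset $T$ of the other $L$ indices. Each summand must vanish. All off-diagonal entries on $U$ are thus equal, and hence zero.

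Equivalence of norms, followed by averaging over $U$, gives $\operatorname{Ave}_SH(bs_S)\ge c\mathcal H$. Also $\operatorname{Ave}_SH(\lambda^2z_S)\le L^2\mathcal H$ and $\operatorname{Ave}_Ss_S=L(L-1)\bar\Delta$. Choose $\varepsilon_1$ small and then $A$ large. Summing (13) yields
$$
\sum_S(J_S-J_0)\ge cJ_0(\bar\Delta+\mathcal H). \tag{14}
$$

*The remainder.* Choose $p>1$, and decrease $\varepsilon$ if necessary, so that $p(\frac1{L+1}+\varepsilon)<\frac1L$.

Bound the minimum of any $L+1$ coordinates by their average, whose variance is at most $\frac1{L+1}+\varepsilon$. This gives
$$
\|\chi(X)\|_p\le C^{2L+1}\exp\!\Big(\frac{p\lambda^2}2\Big(\frac1{L+1}+\varepsilon\Big)\Big).
$$
On the other hand, $J_0\ge e^{\lambda^2/L}\bar\Phi(\lambda/L)^L\ge c\lambda^{-L}e^{\lambda^2/(2L)}$. For large $A$, therefore, $\|\chi(X)\|_p\le e^{-c'\lambda^2}J_0$ with $c'>0$ independent of $A$. The same bound holds with $s\Delta$ in place of $\Delta$, for $0\le s\le1$.

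We claim that
$$
\mathcal R(\Delta)-\mathcal R(0)\le O(C^6)\,e^{-c'\lambda^2}J_0(\bar\Delta+\mathcal H). \tag{15}
$$
Let $z=\max_{i,j}|\Delta_{ij}|$. If $z\ge1/(2C\lambda^2)$, then $\mathcal H\ge1/(4C^4)$ and (15) is immediate.

Otherwise $\|\Delta\|_{\rm op}\le Cz\le1/2$ and $z^2\le C^2\mathcal H$. We expand $s\mapsto\mathcal R(s\Delta)$ by differentiating the Gaussian density.

- By symmetry, the first derivative at $0$ is $\frac12C(C-1)\bar\Delta\,\mathbb E[\chi(X)X_1X_2]$.
- The second derivative of the density, divided by the density, is $O(\|\Delta\|_{\rm op}^2(C+\|x\|^2)^2)$. Its $L^{p/(p-1)}$ norm is $O(C^4z^2)$.

Hölder's inequality and Taylor's theorem give (15).

For large $A$, the gain in (14) exceeds the loss in (15). ∎

### C. Codebooks with a close pair

**Lemma 8.** *Given $L\ge2$ and $\varepsilon>0$, there are $c>0$ and $C_0$ with the following property. If $C\ge C_0$ unit vectors satisfy $\langle y_1,y_2\rangle\ge\varepsilon$, then some $w$ with $\|w\|^2\le L-c$ has $\langle w,y_i\rangle\ge1$ for $L$ indices.*

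*Proof.* Otherwise there are counterexamples with $C\to\infty$ and $c\to0$. Apply Ramsey's theorem to increasingly fine roundings of the inner products, and pass to a limit of Gram matrices.

We obtain unit vectors $y_1,y_2,z_1,z_2,\dots$ with $\langle y_1,y_2\rangle\ge\varepsilon$ and $\langle z_i,z_j\rangle=r$ for all $i\ne j$. Moreover, $\langle y_a,z_j\rangle$ does not depend on $j$.

In this limit, no $w$ with $\|w\|^2<L$ satisfies $L$ of the inequalities. Such a $w$ could be taken in the span of the $L$ vectors involved. The same coefficients, slightly rescaled, would then work in the approximating systems.

Positive semidefiniteness gives $r\ge0$. If $r>0$, take
$$
w=\frac{z_1+\dots+z_L}{1+(L-1)r}.
$$
If $r=0$, Bessel's inequality gives $\langle y_a,z_j\rangle=0$, and we take
$$
w=\frac{y_1+y_2}{1+\langle y_1,y_2\rangle}+z_1+\dots+z_{L-2}.
$$
Each choice satisfies $L$ inequalities and has $\|w\|^2<L$, a contradiction. ∎

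### D. Proof of Theorem 3

First fix $(C,k)$ in either setting, and note that $C\ge k+3$. Consider codebooks whose error is no larger than that of the unit Simplex ETF.

By Lemma 1, compactness, continuity of $r_k$, and uniqueness in Theorem 1 or 2, these codebooks satisfy $\Delta\to0$ uniformly as $\sigma\to0$. For small $\sigma$, Lemma 7 forces $\Delta=0$. This proves (b). After enlarging $A_k$, it also proves (a) for any finite set of values of $C$.

It remains to prove (a) for large $C$. We may assume that all means have norm one. Indeed, give each shorter mean a new orthogonal coordinate that completes its norm to one. This cannot increase the error, since the decoder may ignore the new coordinates. If any new coordinate is nonzero, the means do not sum to zero, so they do not form a Simplex ETF.

Let $\Delta\ne0$, and take $\varepsilon$ from Lemma 7. If all $\Delta_{ij}\le\varepsilon$, that lemma applies.

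Otherwise Lemma 8 gives an $L$-set $S$ and a vector $w$ in the span of $\{y_i:i\in S\}$, with $1\le\|w\|^2\le L-c$ and $\langle w,y_i\rangle\ge1$ on $S$. For $i\in S$, write $X_i=\langle g,y_i\rangle$ with $g$ standard Gaussian on this span. Restricting $g$ to the unit ball about $\lambda w/\|w\|^2$ gives
$$
\mathcal P(\Delta)\ge J_S\ge\exp\!\Big(\frac{\lambda^2}{2(L-c)}-O(\lambda)\Big).
$$
In contrast, $\mathcal P(0)\le C^LJ_0\le C^Le^{\lambda^2/(2L)}$. Since $\lambda^2\ge\sigma^{-2}\ge A_k\log C$, a large $A_k$ gives $\mathcal P(\Delta)>\mathcal P(0)$. ∎
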